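\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,mathtools,amsthm,amssymb}
\usepackage[margin=1.4in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\alg}[1]{\boldsymbol{#1}}
\newcommand{\A}{\alg{A}}
\newcommand{\R}{\alg{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Luk}{\textup{\L}}
\newcommand{\Lu}{\textup{{\L}u}}
\newcommand{\standardL}{[0,1]_{\textup{\L}}}
\newcommand{\langpAb}{\mathcal{L}_{\mathrm{pAb}}}
\newcommand{\langMV}{\mathcal{L}_{\mathrm{MV}}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\mveq}[1]{[\![\,#1\,]\!]}
\newcommand{\Div}{\operatorname{Div}}

\title{Satisfiability in abelian $\ell$-groups with a weak unit\\ and in their unit intervals}
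\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The algebras of unbounded {\L}ukasiewicz logic are the abelian $\ell$-groups with a distinguished weak unit. Hanikov\'a and Jankovec reduced the existential theory of one of them, the real line, to that of the standard MV-algebra. We give a single polynomial-time map that reduces the existential theory of \emph{every} abelian $\ell$-group with a weak unit to that of the MV-algebra on its unit interval. The group need not be totally ordered, archimedean or divisible. It follows that the unbounded and the ordinary {\L}ukasiewicz logic have isomorphic lattices of finitary extensions, that corresponding extensions have polynomial-time equivalent finite consequence relations, and that admissibility in the unbounded logic is PSPACE-complete. For a totally ordered abelian group with a positive unit, we show that the existential theory is NP-complete exactly when the set of positive integers dividing the unit, written in binary, is in NP.
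\end{abstract}

\section{Introduction}
\label{s:intro}

Ordered abelian groups have accompanied the infinite-valued {\L}ukasiewicz logic $\Luk$ since Chang's algebraic proof of its completeness \cite{Chang}. Mundici \cite{Mundici86} proved that every MV-algebra is the unit interval $\Gamma(\A)$ of an abelian lattice-ordered group ($\ell$-group) $\A$ with a strong unit, and that $\Gamma$ is an equivalence of categories. Complexity was first studied on each side separately: term satisfiability in the standard MV-algebra $\standardL$ is NP-complete \cite{Mundici87}, and so is the existential theory of abelian $\ell$-groups \cite{Weispfenning}. Other MV-algebras behave in many different ways. The consistent axiomatic extensions of $\Luk$ are coNP-complete \cite{CH}, the universal theory of free MV-algebras is PSPACE-complete \cite{JerabekComplexity}, and satisfiability is undecidable in some subalgebras of the rational unit interval \cite{HS}.

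Unbounded {\L}ukasiewicz logic $\Lu$ \cite{CGNS,CJN} is the finitary logic of $\R_{-1}$, the additive $\ell$-group of the reals with a constant for $-1$. Its algebras are the pointed abelian $\ell$-groups in which $u=-(-1)$ is a weak unit. Hanikov\'a and Jankovec \cite{HJ} gave an explicit polynomial-time reduction of the existential theory of $\R_{-1}$ to that of $\standardL=\Gamma(\R_{-1})$, and concluded that the former is NP-complete. They bound a satisfying assignment by linear programming and then contract it into a small neighbourhood of $1/2$. The first step uses the order and the field structure of the reals. The second needs a unit that can be halved repeatedly.

We show that such a reduction exists for every algebra of the logic, and that one map serves them all. Our main result, Theorem~\ref{t:main}, assigns in polynomial time to each open formula $\Phi$ an open MV-formula $S(\Phi)$ of quadratic size such that
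\[
\Phi \text{ is satisfiable in } \A
\quad\text{if and only if}\quad
S(\Phi) \text{ is satisfiable in } \Gamma(\A)
\]
for every abelian $\ell$-group $\A$ with a weak unit. The construction also takes quasiidentities to quasiidentities. The assumption on the unit cannot be dropped, and no translation valid for all these algebras exists for $\forall\exists$-sentences. For $2$-divisible groups, $\R_{-1}$ among them, a variant has linear size, where the reduction in \cite{HJ} has size of order $N\log N$ on inputs of size $N$.

There are two difficulties. First, an element of $\A$ need not lie below any multiple of $u$, and $\A$ cannot be replaced by its totally ordered quotients, since satisfying assignments found in these need not come from one in $\A$. We nevertheless bound satisfying assignments by $2^{O(N)}u$, combining a decomposition lemma from the theory of dimension groups \cite{EHS,Grillet} with the usual estimate for Hilbert bases. Second, Mundici's equivalence represents an element of this magnitude by a ``good sequence'' of exponentially many elements of $\Gamma(\A)$. We use instead a binary expansion with $O(N)$ digits, each an arbitrary element of $\Gamma(\A)$, and show that linear equations can still be verified digit by digit with bounded carries. For the integers this is the familiar encoding of linear arithmetic in classical propositional logic.

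The closest earlier results on arbitrary algebras concern definability rather than complexity. Young \cite{Young} matched varieties of MV-algebras with varieties of positively pointed abelian $\ell$-groups. Caramello and Russo \cite{CR} matched the geometric extensions of the theory of MV-algebras with those of the infinitary theory of abelian $\ell$-groups with a strong unit. Jankovec \cite{Jankovec} showed that an extended version of $\Gamma$ preserves universal classes and, using Gispert's work on MV-chains \cite{Gispert}, classified the quasivarieties of pointed abelian $\ell$-groups that are generated by chains. The remaining finitary extensions of pointed abelian logic are listed as unexplored in \cite[Section~6]{CJN}. For those above $\Lu$, our reduction transfers the question to $\Luk$: the two lattices of finitary extensions are isomorphic, by an isomorphism that preserves finite axiomatizability and the complexity of finite consequence (Theorem~\ref{t:lattice}). With Je\v{r}\'abek's results on $\Luk$, this shows that the admissible rules of $\Lu$ are PSPACE-complete and have no finite basis.

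We also determine how far the NP-completeness result of \cite{HJ} extends among the nontrivial totally ordered algebras of $\Lu$. It holds for such an algebra if and only if the positive integers that divide $u$, written in binary, form a set in NP (Theorem~\ref{t:chains}). We deduce that every consistent axiomatic extension of $\Lu$ is coNP-complete.

Section~\ref{s:prelim} fixes notation. Section~\ref{s:bounded} bounds satisfying assignments, and Section~\ref{s:reduction} constructs the reduction. Section~\ref{s:extensions} applies it to extensions of $\Lu$, and Section~\ref{s:chains} treats totally ordered algebras.

\section{Preliminaries}
\label{s:prelim}

We mostly keep the notation of \cite{HJ}. The two languages are
\[
\langpAb=\tuple{+,-,0,-1,\land,\lor}
\quad\text{and}\quad
\langMV=\tuple{\oplus,\otimes,\neg,\to,0,1,\land,\lor}.
\]
An \emph{atom} is an identity between terms, an \emph{open formula} is a boolean combination of atoms, and a \emph{quasiidentity} is an implication from a finite conjunction of atoms to an atom. The symbols $\land$ and $\lor$ always denote lattice operations. The $\exists$-theory of an algebra is identified with the set of open formulas satisfiable in it. The size $\sharp(\Phi)$ is the number of occurrences of symbols in $\Phi$, a variable counting as one symbol. Reductions are polynomial-time many-one reductions, and $\N$ contains $0$.

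For an element $a$ of an abelian $\ell$-group put $a^+=a\lor0$, $a^-=(-a)\lor0$ and $|a|=a^++a^-$. We use the following standard facts; see, e.g., \cite{AF}.
\begin{itemize}
\item[(G1)] The conditions $a=p-q$ and $p\land q=0$ hold together if and only if $p=a^+$ and $q=a^-$.
\item[(G2)] For an integer $k\geq1$, the map $a\mapsto ka$ is injective and preserves $\land$ and $\lor$. In particular, $ka\leq kb$ implies $a\leq b$.
\item[(G3)] (Riesz refinement) If $\sum_i a_i=\sum_j b_j$ are finite sums of nonnegative elements, there are $w_{i,j}\geq0$ with $a_i=\sum_j w_{i,j}$ and $b_j=\sum_i w_{i,j}$. Hence, if $0\leq a\leq\sum_j b_j$ with all $b_j\geq0$, then $a=\sum_j w_j$ for some $w_j$ with $0\leq w_j\leq b_j$.
\item[(G4)] Every abelian $\ell$-group is a subdirect product of totally ordered ones.
\end{itemize}

A \emph{pointed} abelian $\ell$-group $\A$ is an abelian $\ell$-group with an element interpreting the constant $-1$. We write $u$ both for the term $-(-1)$ and for its value. This element is a \emph{weak unit} if $u\geq0$ and $a\land u=0$ implies $a=0$. The pointed abelian $\ell$-groups in which $u$ is a weak unit form a quasivariety, denoted $\W$. If $u\geq0$, let $\A^{\mathrm b}$ be the subalgebra of those $a$ with $|a|\leq ku$ for some $k\in\N$. The unit is \emph{strong} if $\A^{\mathrm b}=\A$. By (G2), a strong unit is a weak unit.

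If $u\geq 0$, then $\Gamma(\A)$ is the MV-algebra on the interval $[0,u]$ with $0,\land,\lor$ taken from $\A$, with $1=u$, and with
\[
\neg a=u-a,\qquad a\oplus b=(a+b)\land u,\qquad a\otimes b=(a+b-u)\lor0,\qquad a\to b=\neg a\oplus b.
\]
Every MV-algebra is isomorphic to $\Gamma(\A)$ for some $\A$ with a strong unit \cite{Mundici86}.

A translation from $\Gamma(\A)$ to $\A$ is known; the following is the one from \cite{CJN}, shifted by $u$. For an $\langMV$-term $\phi$, obtain $\delta(\phi)$ by replacing each variable $x$ with $(x\lor0)\land u$ and each operation with its definition above. Extend $\delta$ to open formulas atom by atom. The size grows linearly. Since $a\mapsto(a\lor0)\land u$ is a retraction of $A$ onto $[0,u]$, an open formula $\Xi$ is satisfiable (valid) in $\Gamma(\A)$ if and only if $\delta(\Xi)$ is satisfiable (valid) in $\A$.

Finally, we use three facts from \cite{Schrijver}. Solvability of a rational system of linear inequalities is in P over the rationals, and in NP over the integers. A basis of the group of integer solutions of a homogeneous system of linear equations with integer coefficients can be computed in polynomial time.

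\section{Bounded models}
\label{s:bounded}

In this section we show that an open formula of size $N$ that is satisfiable in $\A\in\W$ can be satisfied below $2^{O(N)}u$. We first separate the group operations from the lattice operations by a Tseitin-style transformation.

Let $\Phi$ be an open $\langpAb$-formula. Let $T$ be the set of all subterms occurring in $\Phi$. Let $D$ be the set of pairs $\tuple{\phi,\psi}$ such that $\phi\land\psi\in T$, or $\phi\lor\psi\in T$, or $\phi=\psi$ is an atom of $\Phi$. Take a new variable $y_0$ and, for each $t\in T\cup D$, two new variables $p_t,q_t$. Abbreviate $p_t-q_t$ by $[t]$. Consider those of the equations
\begin{gather*}
[0]=0,\qquad [-1]=-y_0,\qquad [-\phi]=-[\phi],\qquad [\phi+\psi]=[\phi]+[\psi],\\
[\tuple{\phi,\psi}]=[\phi]-[\psi],\qquad
[\phi\lor\psi]=[\psi]+p_{\tuple{\phi,\psi}},\qquad
[\phi\land\psi]=[\phi]-p_{\tuple{\phi,\psi}}
\end{gather*}
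whose left-hand side is $[t]$ for some $t\in T\cup D$. Enumerate the variables $p_t,q_t$ as $y_1,\dots,y_{d-1}$ and write the equations as $Ey=0$, where $y=\tuple{y_0,\dots,y_{d-1}}$. Call an integer matrix \emph{sparse} if the absolute values in each row add up to at most $6$. Then $E$ is sparse.

Let $\Phi^\circ$ result from $\Phi$ by replacing each atom $\phi=\psi$ with $p_{\tuple{\phi,\psi}}\lor q_{\tuple{\phi,\psi}}=0$. Let $\Psi(y_1,\dots,y_{d-1})$ be the conjunction of $\Phi^\circ$ and the atoms $p_t\land q_t=0$ for $t\in T\cup D$. We call $\tuple{E,\Psi}$ the \emph{linear variant} of $\Phi$. It is computable in polynomial time, and both dimensions of $E$, as well as $\sharp(\Psi)$, are $O(\sharp(\Phi))$.

A \emph{$u$-solution} of $E$ in $\A$ is a tuple $a\in A^d$ of nonnegative elements with $Ea=0$ and $a_0=u$.

\begin{lemma}\label{l:variant}
Let $\A\in\W$ and let $\tuple{E,\Psi}$ be the linear variant of $\Phi$.
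\begin{enumerate}
\item $\Phi$ is satisfiable in $\A$ if and only if some $u$-solution of $E$ in $\A$ satisfies $\Psi$.
\item Let $a,b\in A^d$ be nonnegative tuples and $k$ a positive integer. Assume that for each $i\geq1$ we have $b_i\leq ka_i$, and $b_i=0$ only if $a_i=0$. If $a$ satisfies $\Psi$, then so does $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given an assignment $v$ to the variables of $\Phi$, put $v(\tuple{\phi,\psi})=v(\phi)-v(\psi)$. Then $y_0=u$, $p_t=v(t)^+$, $q_t=v(t)^-$ is a $u$-solution with $p_t\land q_t=0$ for all $t$, because $a\lor b=b+(a-b)^+$ and $a\land b=a-(a-b)^+$. Every $u$-solution with $p_t\land q_t=0$ for all $t$ arises in this way: set $v(x)=[x]$ for variables $x$, and use (G1) and induction on terms to get $v(t)=[t]$ for all $t$. Under this correspondence each atom of $\Phi$ has the same truth value as the atom that replaces it.

(2) The tuples $a$ and $b$ vanish at the same indices $i\geq1$, so each atom of $\Phi^\circ$ has the same truth value at both. If $a_i\land a_j=0$ with $i,j\geq 1$, then $0\leq b_i\land b_j\leq k(a_i\land a_j)=0$ by (G2).
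\end{proof}

For $\lambda\in A$ and $v\in\Z^d$, let $\lambda v$ denote the tuple $\tuple{v_0\lambda,\dots,v_{d-1}\lambda}$. The next lemma is a known property of dimension groups \cite{EHS,Grillet}. We include the usual argument for completeness.

\begin{lemma}\label{l:shen}
Let $E$ be an integer matrix with $d$ columns, and let $a$ be a tuple of nonnegative elements of an abelian $\ell$-group with $Ea=0$. Then $a$ is a finite sum $\sum_k\lambda_kv^k$, where $\lambda_k\geq0$, $v^k\in\N^d$ and $Ev^k=0$.
\end{lemma}

\begin{proof}
We need a matrix $V$ over $\N$ and a nonnegative tuple $\lambda$ with $a=V\lambda$ and $EV=0$. It suffices to treat a single row. Indeed, if $a=V_1\lambda'$ works for all rows but the last row $c$, the case of one row applied to $(cV_1)\lambda'=0$ gives $\lambda'=V_2\lambda$, and we take $V=V_1V_2$.

So let $ca=0$ for a row $c$, and let $M=\max_i|c_i|$, with $M=0$ for the empty row. For rows of all lengths at once, we use induction on $M$ and, for fixed $M$, on the number of entries of absolute value $M$. If $M=0$, take the identity matrix. Otherwise we may assume, changing the sign of $c$ if needed, that $c_l=M$ for some $l$. Let $J=\{j\mid c_j<0\}$. Then
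\[
Ma_l\leq\sum_{j\in J}|c_j|a_j\leq M\sum_{j\in J}a_j.
\]
By (G2) and (G3), $a_l=\sum_{j\in J}w_j$ with $0\leq w_j\leq a_j$. Let $a'$ list the elements $w_j$ and $a_j-w_j$ for $j\in J$, and the elements $a_i$ for $i\notin J\cup\{l\}$. Then $a=Ua'$ for the evident matrix $U$ of zeros and ones, and $(cU)a'=0$. The corresponding entries of $cU$ are $M+c_j$, $c_j$ and $c_i$. Since $0\leq M+c_j<M$ for $j\in J$, the induction hypothesis gives $a'=V'\lambda$ with $cUV'=0$. Take $V=UV'$.
\end{proof}

We also need the standard estimate for Hilbert bases; cf.\ \cite[Chapters~16 and~17]{Schrijver}.

\begin{lemma}\label{l:hilbert}
Let $E$ be a sparse matrix with $d$ columns. Every solution of $Ey=0$ in $\N^d$ is a sum of solutions in $\N^d$ whose entries are at most $d\,6^d$.
\end{lemma}

\begin{proof}
The cone of nonnegative real solutions is generated by its extreme rays. If an extreme ray has support $J$, the real solutions with support contained in $J$ form a line. By Cramer's rule the ray is then spanned by an integer vector whose nonzero entries are, up to sign, minors of $E$ of order $|J|-1$ (the minor of order $0$ being $1$). These entries are at most $6^d$, as $E$ is sparse. By Carath\'eodory's theorem, a solution $v\in\N^d$ is a combination $\sum_j\mu_jw^j$ of at most $d$ such vectors with real $\mu_j\geq0$. Thus $v$ is the sum of $\lfloor\mu_j\rfloor$ copies of each $w^j$ and of the vector $\sum_j(\mu_j-\lfloor\mu_j\rfloor)w^j$. The latter is a solution in $\N^d$ with entries at most $d\,6^d$.
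\end{proof}

The following lemma plays the role that \cite[Lemma~3.2]{HJ} has for the reals. For totally ordered groups, and without a numerical bound, compare \cite[Theorem~3.10]{Jankovec}.

\begin{lemma}[Bounded solution]\label{l:bounded}
Let $\A\in\W$, let $E$ be a sparse matrix with $d$ columns, and let $a$ be a $u$-solution of $E$ in $\A$. Then there is a $u$-solution $b$ of $E$ in $\A$ such that, for each $i<d$,
\[
b_i\leq a_i,\qquad b_i\leq d^2\,6^d\,u,\qquad\text{and}\qquad b_i=0\text{ only if }a_i=0.
\]
\end{lemma}

\begin{proof}
Put $B=d\,6^d$. By Lemmas~\ref{l:shen} and~\ref{l:hilbert}, $a=\sum_{k\in K}\lambda_kv^k$, where $K$ is finite, $\lambda_k>0$, $Ev^k=0$, and $v^k\in\{0,\dots,B\}^d$. Let $K_1=\{k\in K\mid v^k_0\geq1\}$. Then
\begin{equation}\label{e:mass}
\sum_{k\in K_1}\lambda_k\leq\sum_{k\in K_1}v^k_0\lambda_k=a_0=u.
\end{equation}
For each $i\geq1$ with $a_i\neq0$ choose $k(i)\in K$ with $v^{k(i)}_i\geq1$. Let $K_2$ consist of the chosen indices that are not in $K_1$, so that $|K_2|\leq d-1$. Define
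\[
b=\sum_{k\in K_1}\lambda_kv^k+\sum_{k\in K_2}(\lambda_k\land u)v^k.
\]
Then $Eb=0$ and $0\leq b_i\leq a_i$. Since $v^k_0=0$ outside $K_1$, we have $b_0=u$. By \eqref{e:mass}, $b_i\leq Bu+(d-1)Bu=dBu$. Finally, if $i\geq1$ and $a_i\neq0$, then $b_i\geq\lambda_{k(i)}\land u>0$, because $u$ is a weak unit.
\end{proof}

\section{Reducing the $\exists$-theory of $\A$ to the $\exists$-theory of $\Gamma(\A)$}
\label{s:reduction}

Throughout the lemmas of this section, $\A\in\W$. We begin by writing bounded elements in binary, with digits in $\Gamma(\A)$.

\begin{lemma}[Binary expansion]\label{l:digits}
Let $m\geq1$ and $0\leq a\leq(2^m-1)u$ in $\A$. Then $a=\sum_{j<m}2^ja_j$ for some $a_0,\dots,a_{m-1}\in[0,u]$.
\end{lemma}

\begin{proof}
We start from the good sequence of $a$ (see \cite{CDM}). For $1\leq l\leq2^m$ let
\[
g_l=\bigl((a-(l-1)u)\land u\bigr)\lor0.
\]
Then $u\geq g_1\geq\dots\geq g_{2^m}=0$. The identity $x\lor0=x-(x\land0)$ gives $g_l=(a\land lu)-(a\land(l-1)u)$, so $\sum_lg_l=a$. For $1\leq l<2^m$ put $t_l=g_l-g_{l+1}\geq0$. Then
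\[
\sum_lt_l=g_1\leq u\qquad\text{and}\qquad\sum_l l\,t_l=\sum_lg_l=a.
\]
Let $a_j$ be the sum of those $t_l$ for which $2^j$ occurs in the binary expansion of $l$. Then $0\leq a_j\leq u$ and $\sum_{j<m}2^ja_j=\sum_l l\,t_l=a$.
\end{proof}

The digits are in general not unique. The next lemma shows that carries exist whichever digits are chosen, although elements of $\A$ need not have halves.

\begin{lemma}[Carries]\label{l:carries}
Let $s_0,\dots,s_{m-1}\in[-6u,6u]$. Then $\sum_{j<m}2^js_j=0$ if and only if there are $c_0,\dots,c_m\in[-6u,6u]$ with $c_0=c_m=0$ and $s_j+c_j=2c_{j+1}$ for all $j<m$. The implication from right to left does not require the bounds.
\end{lemma}

\begin{proof}
Given the $c_j$, we have $\sum_{j<m}2^js_j=\sum_{j<m}(2^{j+1}c_{j+1}-2^jc_j)=0$. Conversely, assume that the sum vanishes and put
\[
c_j=-\sum_{j\leq l<m}2^{l-j}s_l.
\]
Then $c_0=c_m=0$ and $s_j+c_j=2c_{j+1}$. If $c_j\in[-6u,6u]$, then $2c_{j+1}\in[-12u,12u]$, so $c_{j+1}\in[-6u,6u]$ by (G2). The bounds follow by induction.
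\end{proof}

\begin{lemma}\label{l:short}
Fix $s\geq1$. Let $\xi$ be a linear form with integer coefficients whose absolute values add up to at most $s$. There is a conjunction $\mveq{\xi=0}$ of $\langMV$-atoms, independent of $\A$ and of size bounded in terms of $s$, with the following property. An assignment of elements of $[0,u]$ to the variables of $\xi$ makes $\xi=0$ true in $\A$ if and only if it extends to an assignment satisfying $\mveq{\xi=0}$ in $\Gamma(\A)$.
\end{lemma}

\begin{proof}
For $b,c\in[0,u]$, we have $b\otimes c=0$ exactly when $b+c\leq u$, and then $b\oplus c=b+c$. Hence, for $a,w_1,\dots,w_s\in[0,u]$, the equation $a=w_1+\dots+w_s$ is equivalent to the conjunction of
\[
a=w_1\oplus\dots\oplus w_s\qquad\text{and}\qquad(w_1\oplus\dots\oplus w_{l-1})\otimes w_l=0\quad(1<l\leq s).
\]
Rewrite $\xi=0$ as $\alpha_1+\dots+\alpha_s=\beta_1+\dots+\beta_s$, where each summand is a variable or $0$. Take $s^2$ auxiliary variables $w_{i,j}$, and let $\mveq{\xi=0}$ express in the above way that $\alpha_i=\sum_jw_{i,j}$ for all $i$ and $\beta_j=\sum_iw_{i,j}$ for all $j$. These equations imply $\xi=0$. The converse is (G3), since the elements it provides satisfy $0\leq w_{i,j}\leq\alpha_i\leq u$.
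\end{proof}

We now define the reduction. Let $\Phi$ be an open $\langpAb$-formula with linear variant $\tuple{E,\Psi}$, where $E=(e_{k,i})$ has $d$ columns. Put $m=5d$, so that
\begin{equation}\label{e:m}
d^2\,6^d\leq24^d\leq2^m-1.
\end{equation}
Take variables $y_{i,j}$ for $i<d$ and $j<m$, and let $\hat y_i$ be the term $y_{i,0}\lor\dots\lor y_{i,m-1}$. For each row $k$ and each $0<j<m$ take twelve further variables, and let the linear form $c_{k,j}$ be the sum of the first six minus the sum of the other six. Let $c_{k,0}=c_{k,m}=0$. The open $\langMV$-formula $S(\Phi)$ is the conjunction of
\begin{itemize}
\item[(S1)] $\Psi(\hat y_1,\dots,\hat y_{d-1})$;
\item[(S2)] $y_{0,0}=1$, and $y_{0,j}=0$ for $0<j<m$;
\item[(S3)] $\mveq{\sum_{i<d}e_{k,i}y_{i,j}+c_{k,j}-2c_{k,j+1}=0}$ for each row $k$ and each $j<m$.
\end{itemize}
Item (S1) is an $\langMV$-formula because the only function symbols in $\Psi$ are $0,\land,\lor$. In (S3) we use Lemma~\ref{l:short} with $s=6+12+24$, and with fresh auxiliary variables each time.

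\begin{theorem}[Uniform reduction]\label{t:main}
The map $S$ is computable in polynomial time, and $\sharp(S(\Phi))=O(\sharp(\Phi)^2)$. For every pointed abelian $\ell$-group $\A$ in which $u$ is a weak unit, and every open $\langpAb$-formula $\Phi$,
\[
\Phi\text{ is satisfiable in }\A\quad\text{if and only if}\quad S(\Phi)\text{ is satisfiable in }\Gamma(\A).
\]
Thus the $\exists$-theories of $\A$ and $\Gamma(\A)$ reduce to each other by maps independent of $\A$.

Moreover, from an $\langpAb$-quasiidentity $\Theta$ one can compute in polynomial time an $\langMV$-quasiidentity $\Theta^\Gamma$ such that, for every such $\A$, $\Theta$ is valid in $\A$ if and only if $\Theta^\Gamma$ is valid in $\Gamma(\A)$.
\end{theorem}

\begin{proof}
Let $N=\sharp(\Phi)$. In (S1), terms of size $O(N)$ are substituted into a formula of size $O(N)$. Items (S2) and (S3) consist of $O(N^2)$ formulas of bounded size. This gives the size bound, and the construction is plainly polynomial-time.

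Assume that $\Phi$ is satisfiable in $\A$. By Lemmas~\ref{l:variant} and~\ref{l:bounded} and by \eqref{e:m}, $\Psi$ is satisfied by a $u$-solution $b$ of $E$ with $b_i\leq(2^m-1)u$ for all $i$. By Lemma~\ref{l:digits}, write $b_i=\sum_{j<m}2^jb_{i,j}$ with $b_{i,j}\in[0,u]$, using the digits $u,0,\dots,0$ for $b_0=u$. Assign $b_{i,j}$ to $y_{i,j}$. Then (S2) holds. The value $\hat b_i$ of $\hat y_i$ satisfies
\begin{equation}\label{e:hat}
0\leq\hat b_i\leq b_i\leq2^m\hat b_i,
\end{equation}
so (S1) holds by Lemma~\ref{l:variant}(2). Fix a row $k$ and put $s_j=\sum_ie_{k,i}b_{i,j}$. Then $s_j\in[-6u,6u]$, since $E$ is sparse, and $\sum_j2^js_j=\sum_ie_{k,i}b_i=0$. Take carries $c_j$ from Lemma~\ref{l:carries}. By (G3), each of $c_j^+$ and $c_j^-$ is a sum of six elements of $[0,u]$, so the variables of $c_{k,j}$ can be assigned in $[0,u]$ to give it the value $c_j$. By Lemma~\ref{l:short}, the assignment extends to one satisfying (S3).

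Conversely, assume that $S(\Phi)$ is satisfied in $\Gamma(\A)$ with $y_{i,j}$ taking the value $b_{i,j}$. Define $b_i=\sum_{j<m}2^jb_{i,j}$ in $\A$. Then $b_0=u$ by (S2), and $Eb=0$ by (S3) and Lemmas~\ref{l:short} and~\ref{l:carries}. So $b$ is a $u$-solution. The inequalities \eqref{e:hat} hold again, so $b$ satisfies $\Psi$ by (S1) and Lemma~\ref{l:variant}(2). By Lemma~\ref{l:variant}(1), $\Phi$ is satisfiable in $\A$.

The reduction in the other direction is $\delta$. For the last claim, apply $S$ to the negation of $\Theta$. Since $S$ replaces atoms by atoms and then conjoins further atoms, the result is the conjunction of a set $\Delta$ of atoms with the negation of a quasiidentity. Add $\Delta$ to the premises of that quasiidentity to obtain $\Theta^\Gamma$.
\end{proof}

The case $\A=\R_{-1}$ is the main theorem of \cite{HJ}. When halving is available, the scaling idea of that paper can replace the binary expansions.

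\begin{corollary}\label{c:linear}
There is a polynomial-time map $S'$ with $\sharp(S'(\Phi))=O(\sharp(\Phi))$ that reduces the $\exists$-theory of $\A$ to that of $\Gamma(\A)$ for every $2$-divisible $\A\in\W$.
\end{corollary}

\begin{proof}
With $E$, $\Psi$ and $m$ as above, let $S'(\Phi)$ be the conjunction of $\Psi$, the formulas $\mveq{\sum_ie_{k,i}y_i=0}$ for all rows $k$, the formulas $\mveq{z_j-2z_{j+1}=0}$ for $j<m$, and the atoms $z_0=1$ and $y_0=z_m$. Its size is linear. If $\Phi$ is satisfiable, take the bounded $u$-solution $b$ from the preceding proof and assign $b_i/2^m$ to $y_i$ and $u/2^j$ to $z_j$. Conversely, the values of the $y_i$ in a satisfying assignment, multiplied by $2^m$, form a $u$-solution. In both directions $\Psi$ is preserved by Lemma~\ref{l:variant}(2).
\end{proof}

Theorem~\ref{t:main} is sharp in two respects. First, suppose that $u\geq0$ is not a weak unit of $\A$. The formula ``$x\land u=0$ and $x\neq0$'' is satisfiable in $\A$ but not in $\A^{\mathrm b}$, while $\Gamma(\A)=\Gamma(\A^{\mathrm b})$. So a translation that is correct for all algebras with a strong unit is incorrect for $\A$.

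Second, consider $\Z$ with $u=1$ and the lexicographically ordered group $\Z\times\Z$ with $u=\tuple{0,1}$. Both are in $\W$, and both have the two-element unit interval. The sentence ``for all $x$ there is $y$ with $x=2y$ or $x=2y+u$'' holds only in the first. Hence the theorem has no analogue for $\forall\exists$-sentences, whatever the running time allowed.

\section{Reducing extensions of $\Lu$ to extensions of $\Luk$}
\label{s:extensions}

The logics $\Luk$ and $\Lu$ are algebraizable. Their equivalent algebraic semantics are, respectively, the quasivariety generated by $\standardL$, which is the class of all MV-algebras, and the quasivariety generated by $\R_{-1}$ \cite{CDM,CJN}. The latter is $\W$. Indeed, $\R_{-1}\in\W$; and if a quasiidentity $\Theta$ is valid in $\R_{-1}$, then $\Theta^\Gamma$ is valid in $\standardL$, hence in all MV-algebras, so that $\Theta$ is valid in $\W$.

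For either logic, the lattice of finitary extensions is dually isomorphic to the lattice of subquasivarieties. The finite consequence relation of an extension and the quasiequational theory of its quasivariety reduce to each other by fixed maps. In $\Lu$, a term $\phi$ is read as the atom $\phi\land0=0$, and an atom $\phi=\psi$ as the term $(\phi-\psi)\land(\psi-\phi)$. In $\Luk$ one uses $\phi=1$ and $(\phi\to\psi)\land(\psi\to\phi)$.

For $\K\subseteq\W$, let $\Gamma(\K)$ be the class of isomorphic copies of the algebras $\Gamma(\A)$ with $\A\in\K$.

\begin{theorem}\label{t:lattice}
The map $\K\mapsto\Gamma(\K)$ is an isomorphism from the lattice of subquasivarieties of $\W$ onto the lattice of quasivarieties of MV-algebras. It induces an isomorphism $\mathrm L\mapsto\mathrm L^\Gamma$ between the lattices of finitary extensions of $\Lu$ and of $\Luk$ with the following properties.
\begin{enumerate}
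\item The finite consequence relations of $\mathrm L$ and $\mathrm L^\Gamma$ reduce to each other in polynomial time, by maps independent of $\mathrm L$.
\item $\mathrm L$ is an extension of $\Lu$ by finitely many rules if and only if $\mathrm L^\Gamma$ is an extension of $\Luk$ by finitely many rules.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\K$ be defined within $\W$ by a set $\Sigma$ of quasiidentities, and let $\Sigma^\Gamma=\{\Theta^\Gamma\mid\Theta\in\Sigma\}$. By Theorem~\ref{t:main}, an algebra $\A\in\W$ is in $\K$ exactly when $\Sigma^\Gamma$ is valid in $\Gamma(\A)$. Every MV-algebra belongs to $\Gamma(\W)$. Therefore $\Gamma(\K)$ is the quasivariety of MV-algebras defined by $\Sigma^\Gamma$, and
\begin{equation}\label{e:member}
\A\in\K\quad\text{if and only if}\quad\Gamma(\A)\in\Gamma(\K)\qquad(\A\in\W).
\end{equation}
So the map preserves and reflects inclusion. It is onto: the class of MV-algebras defined by a set $\Pi$ of quasiidentities is $\Gamma(\K)$ for the class $\K$ defined within $\W$ by the quasiidentities $\delta(\Xi)$, $\Xi\in\Pi$. These two descriptions of the axioms prove (2). The maps $\Theta\mapsto\Theta^\Gamma$ and $\delta$ prove (1).
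\end{proof}

The class of MV-algebras is Q-universal \cite{AD}: the subquasivariety lattice of any quasivariety of finite signature is a homomorphic image of a sublattice of its subquasivariety lattice. By Theorem~\ref{t:lattice}, $\W$ is Q-universal as well.

A finitary rule is \emph{admissible} in a logic if every substitution that turns its premises into theorems turns its conclusion into a theorem. Je\v{r}\'abek proved that admissibility in $\Luk$ is PSPACE-complete \cite[Theorem~4.2]{JerabekComplexity}. He also proved that $\Luk$ has no finite basis of admissible rules, that is, no finite set of admissible rules from which all the others are derivable over $\Luk$ \cite{JerabekBases}.

\begin{corollary}\label{c:admissible}
Admissibility of rules in $\Lu$ is PSPACE-complete, and $\Lu$ has no finite basis of admissible rules.
\end{corollary}

\begin{proof}
Let $\alg F$ and $\alg M$ be the algebras of term functions of $\R_{-1}$ and of $\standardL$, respectively, in countably many variables. The admissible rules of $\Lu$ correspond to the quasiidentities valid in $\alg F$, and those of $\Luk$ to the quasiidentities valid in $\alg M$. By \eqref{e:member}, the isomorphism of Theorem~\ref{t:lattice} takes the quasivariety generated by $\alg F$ to the one generated by $\Gamma(\alg F)$. It thus suffices to show that $\Gamma(\alg F)$ and $\alg M$ generate the same quasivariety.

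The translation $\delta$ induces an embedding of $\alg M$ into $\Gamma(\alg F)$, namely composition with the coordinatewise retraction of $\mathbb R$ onto $[0,1]$. Conversely, for $f\in\Gamma(\alg F)$ and an integer $k\geq1$ put
\[
\pi_k(f)(x_1,x_2,\dots)=f(2kx_1-k,\,2kx_2-k,\dots)\qquad(x_i\in[0,1]).
\]
This function depends on finitely many variables, takes values in $[0,1]$, and is continuous and piecewise linear with integer coefficients. By McNaughton's theorem \cite{McNaughton}, every such function belongs to $\alg M$. Each $\pi_k$ is a homomorphism, and any two distinct elements of $\Gamma(\alg F)$ are separated by $\pi_k$ for large $k$. Hence $\Gamma(\alg F)$ embeds into a power of $\alg M$.
\end{proof}

\section{Reducing the $\exists$-theory of a chain to divisibility of its unit}
\label{s:chains}

By a \emph{chain} we mean a totally ordered pointed abelian group with $u>0$; these are the nontrivial totally ordered members of $\W$. For a chain $\A$, let
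\[
\Div(\A)=\{g\in\N\mid g\geq1\text{ and }u=gw\text{ for some }w\in A\},
\]
with numbers written in binary. By H\"older's theorem there is a unique homomorphism $h\colon\A^{\mathrm b}\to\R_{-1}$. Let $I$ be its kernel. The image of $h$ is either $\frac1\rho\Z$ for a positive integer $\rho$, called the \emph{rank} of $\A$, or a dense subgroup of $\mathbb R$, in which case the rank is $\rho=\infty$.

Gispert \cite{Gispert} showed that the universal theory of an MV-chain is determined by its order, its rank and the rationals it contains, and Jankovec \cite{Jankovec} carried this classification over to pointed groups. The next lemma is an algorithmic form of these results.

\begin{lemma}\label{l:chain}
Let $\A$ be a chain and $E$ a sparse matrix with $d$ columns. Let $\Lambda=\{v\in\Z^d\mid Ev=0\}$, and let $g\geq0$ generate the group $\{v_0\mid v\in\Lambda\}$. Then $E$ has a $u$-solution in $\A$ with all entries positive if and only if the following conditions hold:
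\begin{itemize}
\item[\textup{(i)}] $\Lambda$ contains a vector $y$ with all entries positive;
\item[\textup{(ii)}] $g\in\Div(\A)$;
\item[\textup{(iii)}] if $\rho<\infty$, then $\Lambda$ contains a nonnegative vector $z$ with $z_0=\rho$, which has all entries positive in case $I=\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a$ be such a $u$-solution. By Lemma~\ref{l:bounded} we may assume that its entries are in $\A^{\mathrm b}$. Write $a=\sum_k\lambda_kv^k$ as in Lemma~\ref{l:shen}. Then $y=\sum_kv^k$ witnesses (i), and in particular $g\geq1$. Since $g$ divides each $v^k_0$ and $u=\sum_kv_0^k\lambda_k$, condition (ii) holds. For (iii) take $z=\rho\,h(a)$, where $h$ is applied entrywise.

Conversely, assume (i)--(iii) and let $gw=u$. Choose a basis $v^1,\dots,v^s$ of $\Lambda$ with $v^1_0=g$ and $v^j_0=0$ for $j>1$. For $\mu_2,\dots,\mu_s$ in $\A^{\mathrm b}$, the tuple $a=wv^1+\sum_{j>1}\mu_jv^j$ satisfies $Ea=0$ and $a_0=u$, and
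\[
h(a)=\frac1gv^1+\sum_{j>1}h(\mu_j)v^j.
\]
If $\rho=\infty$, write $y/y_0=\frac1gv^1+\sum_{j>1}t_jv^j$ with rational $t_j$. Choose $h(\mu_j)$ so close to $t_j$ that all entries of $h(a)$ are positive. Then all entries of $a$ are positive.

If $\rho<\infty$, write $z=\sum_jn_jv^j$ with integers $n_j$, so that $n_1g=\rho$. Choose $\mu_j$ with $h(\mu_j)=n_j/\rho$; then $h(a)=z/\rho$. If $I=\{0\}$, all entries of $a$ are positive by (iii). Otherwise, note that $a_i\in I$ whenever $z_i=0$, and choose a positive $\varepsilon\in I$ that exceeds $|a_i|$ for all these $i$. Put
\[
b=a+\varepsilon(\rho y-y_0z).
\]
Then $Eb=0$, $b_0=u$ and $h(b)=z/\rho$. If $z_i>0$, then $h(b_i)>0$, so $b_i>0$. If $z_i=0$, then $b_i=a_i+\rho y_i\varepsilon>0$.
\end{proof}

\begin{theorem}\label{t:chains}
Let $\A$ be a chain. The $\exists$-theory of $\A$ is NP-complete if and only if $\Div(\A)$ is in NP, and it is decidable if and only if $\Div(\A)$ is decidable. The same holds for the $\exists$-theory of $\Gamma(\A)$.
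\end{theorem}

\begin{proof}
The $\exists$-theory of $\A$ is NP-hard: replace each variable $x$ of a classical propositional formula with the atom $x=0$. Also $\Div(\A)$ reduces to it. Indeed, if $g\geq1$ has binary digits $\beta_1,\dots,\beta_l$, the most significant first, then $g\in\Div(\A)$ if and only if the equations $x_0=0$, $x_j=x_{j-1}+x_{j-1}+\beta_jx$ for $1\leq j\leq l$, and $x_l=u$ have a common solution.

In the other direction, let $\Phi$ have linear variant $\tuple{E,\Psi}$. In a chain, the truth value of $\Psi$ at a nonnegative tuple depends only on the set $J$ of indices of its nonzero entries. Guess a set $J$ containing $0$, check that it makes $\Psi$ true, and delete the columns of $E$ outside $J$. By Lemma~\ref{l:variant}, $\Phi$ is satisfiable if and only if, for some such guess, the remaining matrix meets the conditions of Lemma~\ref{l:chain}.

Condition (i) asks for a rational solution with all entries at least $1$, which is decidable in polynomial time. Condition (iii) is an instance of integer programming, so it is in NP; the rank and the triviality of $I$ are fixed with $\A$. The number $g$ is computable in polynomial time from a basis of $\Lambda$, and (ii) is one membership test for $\Div(\A)$. So the $\exists$-theory is in NP, or decidable, whenever $\Div(\A)$ is. The claim about $\Gamma(\A)$ follows from Theorem~\ref{t:main}.
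\end{proof}

For $\R_{-1}$, every positive integer divides the unit. For a chain of finite rank $\rho$, the set $\Div(\A)$ consists of divisors of $\rho$. In these cases the $\exists$-theory is NP-complete. For a set $P$ of primes, let $\A$ be the subalgebra of $\R_{-1}$ generated by the numbers $1/p$ with $p\in P$. Then $\Div(\A)$ consists of the squarefree products of primes from $P$, so the $\exists$-theory of $\A$ is NP-complete exactly when $P$ is in NP.

Cintula and H\'ajek \cite{CH} proved that the set of theorems of each consistent axiomatic extension of $\Luk$ is coNP-complete. We finish with the counterpart for $\Lu$.

\begin{corollary}\label{c:axiomatic}
For each consistent axiomatic extension $\mathrm L$ of $\Lu$, both the set of theorems and the finite consequence relation of $\mathrm L$ are coNP-complete.
\end{corollary}

\begin{proof}
The quasivariety $\K$ of $\mathrm L$ is defined within $\W$ by identities. Represent $\A\in\K$ as a subdirect product of totally ordered algebras, by (G4). If $a\neq0$, then $|a|\land u\neq0$, so there is a factor in which both $a$ and $u$ are nonzero. Hence the factors with $u=0$ can be omitted. The others are chains in $\K$. Thus a quasiidentity fails in $\K$ if and only if its negation is satisfiable in some chain in $\K$.

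Suppose that the ranks of these chains have no finite bound. The identities defining $\K$ hold in all the images $h(\A^{\mathrm b})$, hence on a dense set of real tuples, and by continuity in $\R_{-1}$. Then $\K=\W$, and the upper bound follows from Theorem~\ref{t:chains} for $\R_{-1}$. If the ranks are bounded, there are only finitely many possibilities for $\rho$, for $\Div(\A)$, and for whether $I$ is trivial. By the proof of Theorem~\ref{t:chains}, these data determine the $\exists$-theory, which is in NP. So the quasiidentities failing in $\K$ form a finite union of NP sets.

For hardness, $\Gamma(\K)$ contains a nontrivial MV-algebra, so the terms valid in it are the theorems of a consistent axiomatic extension of $\Luk$. This set is coNP-hard by \cite{CH}, and a term $\phi$ belongs to it if and only if $\delta(\phi)-u$ is a theorem of $\mathrm L$.
\end{proof}

\end{document}
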